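# Sharp Depth Thresholds for Decoded Stacks of Denoising Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Sonoda and Murata decode a stacked denoising autoencoder into a transport map of the input space, which they interpret as decreasing entropy. We determine how many layers this interpretation survives when weights are untied and each layer is only required to minimize its own loss.

First, we take a smooth positive density $p$ with mild integrability and noiseless lower layers, and work to first order in the noise of the top layer. The second layer decreases Shannon entropy for every encoder if and only if $p^{-1/3}$ is convex. In dimension at least two, the third layer can increase entropy for every such $p$.

Second, we fix arbitrary positive noise levels and a positive continuous density on a convex body. Softplus stacks whose layers are arbitrarily close to Bayes optimal can then approximate, after decoding, every continuous map into the convex hull of the outputs of the first denoiser. This takes three layers in $L^2$ and four in the uniform norm. No continuous nondecreasing activation lowers either number.

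## 1 Introduction

A denoising autoencoder (DAE) learns to recover its input from a noisy copy. A stacked DAE repeats this procedure, training each new layer on the hidden activations of the previous one [Vincent et al., 2010]. To see what the stack has learned, Sonoda and Murata [2016] apply all the decoders in turn and obtain a map of the input space $\mathbb R^m$. They identify this map with a composition of DAEs, each of which initially moves the data along the score $\nabla\log p$. They conclude that deep layers transport mass so that entropy falls.

We ask how much of this conclusion is forced by the training objective. The objective determines the function that a layer computes, but not its hidden units. The next layer adds noise to those units, so it sees a geometry that the objective has left open. One hidden layer can produce only special geometries, whereas two can approximate any. This difference has two consequences.

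The first concerns the initial velocity of a decoded layer, for smooth positive $p$ and noiseless lower layers (Theorems 3.1 and 4.1, under assumption (A) below).

| Layer | Decoded initial velocity | Entropy production is negative for all encoders |
|---|---|---|
| 1 | $\nabla\log p$ | for every $p$ |
| 2 | $g^{-1}\nabla\log\big(p/(\det g)^{3/4}\big)$, with $g$ a Hessian metric | exactly when $p^{-1/3}$ is convex |
| $\ge3$, with $m\ge2$ | dense among smooth fields on compact sets | for no $p$ |

The exponent $-1/3$ depends on neither dimension nor width. The condition holds for log-concave densities. It fails for the well-separated Gaussian mixtures studied by Sonoda and Murata.

The second consequence concerns fixed positive noise and data on a convex body (Theorems 5.1 and 5.4). Decoded data cannot leave the convex hull of the outputs of the first denoiser. For nearly optimal softplus stacks, this is the only restriction at depth three in $L^2$, and at depth four in the uniform norm. Both depths are minimal.

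### 1.1 Related Work

The closest work is Sonoda and Murata [2016] and its journal version [Sonoda and Murata, 2019]. We use their model and their notion of decoding, together with the formula of Alain and Bengio [2014] for an optimal DAE. Sonoda et al. [2021] describe the parameter changes that leave a shallow network's function unchanged. We study what such changes do to the layers trained above it.

The small-noise expansion in Lemma 2.1 is a coordinate form of the expansion behind diffusion maps [Coifman and Lafon, 2006] and manifold denoising [Hein and Maier, 2006]. Zavatone-Veth et al. [2023] observed that the metric induced by one hidden layer has totally symmetric first derivatives. We combine these two facts to obtain the entropy criterion. The resulting convexity classes are those of Borell [1975]. Saremi [2019] found a different transition between one and two hidden layers, concerning whether a network can be a gradient field.

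Our constructions borrow isometric embeddings and oscillating features from Nash [1954, 1956], and finite differences of ridge functions from Leshno et al. [1993]. The anchor points in Lemma 5.2 resemble the prefixes that make an attention head universal [Petrov et al., 2024]. Here, however, the kernel must be positive semidefinite and the anchors must belong to the data.

To our knowledge, the entropy criterion and the depth thresholds are new.

## 2 Preliminaries

We number layers from one. For an affine map $k$, $\|k\|$ is the operator norm of its linear part. For a matrix field $D$, we put $(\operatorname{div}D)_j=\sum_i\partial_iD_{ij}$.

### 2.1 Denoising Autoencoder

Let $X\sim p$, let $Z:\mathbb R^m\to\mathbb R^J$ be a feature map, and let $\xi\sim\mathcal N(0,tI)$ be independent of $X$. The risk of a map $\Psi$ is $\mathbb E|\Psi(Z(X)+\xi)-Z(X)|^2$. It is minimized by the posterior mean. At the clean point $Z(x)$, the posterior mean equals $P[Z,t]Z(x)$, where

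$$
P[Z,t]f(x):=\frac{\int K(x,y)f(y)p(y)\,dy}{\int K(x,y)p(y)\,dy},\qquad K(x,y):=e^{-|Z(x)-Z(y)|^2/2t}. \tag{1}
$$

### 2.2 Stacked Denoising Autoencoder and Decoding

A layer consists of an encoder $h(z)=(\eta(a_j\cdot z-b_j))_j$, with finitely many units, and an affine decoder $k$. The features and the *decoded maps* of a stack are

$$
Z_\ell:=h_\ell\circ\cdots\circ h_1,\qquad F_\ell:=k_1\circ\cdots\circ k_\ell\circ Z_\ell,\qquad Z_0=F_0=\mathrm{Id}.
$$

Layer $\ell$ is trained on $Z_{\ell-1}(X)$ with noise variance $t_\ell$. Put $P_\ell:=P[Z_{\ell-1},t_\ell]$. Averages commute with affine maps. Hence, if $k_\ell\circ h_\ell$ is replaced by the posterior mean,

$$
F_\ell=P_\ell F_{\ell-1}. \tag{2}
$$

We call a stack *$\varepsilon$-optimal* if, for every $\ell$, the excess risk of layer $\ell$ is less than $\varepsilon$ and $\|F_\ell-P_\ell F_{\ell-1}\|_\infty<\varepsilon$ on the support of $p$. The second condition excludes effects caused by magnifying a training error.

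### 2.3 Softplus Blocks and Silent Units

All our examples use the softplus $\eta(s)=\log(1+e^s)$. It satisfies $\eta(s)-\eta(-s)=s$. The function $\omega(s):=2\eta'(s)^2+2\eta'(-s)^2$ satisfies $1=\omega(0)\le\omega\le2$.

The *block* $B_N(s)$ consists of $N$ copies each of $\eta(\rho s)$ and $\eta(-\rho s)$, where $\rho=\sqrt{2/N}$. A linear functional of norm one recovers $s$ from it. Moreover,

$$
|s-s'|^2\le|B_N(s)-B_N(s')|^2\le2|s-s'|^2, \tag{3}
$$

and the middle term tends to $|s-s'|^2$ locally uniformly as $N\to\infty$.

A unit is *silent* if its weights in the decoder of its own layer are zero. Silent units do not change the function computed by that layer.

We use the following approximation theorem [Hornik, 1991, Theorem 4]. Suppose that a nonconstant $C^r$ activation and its derivatives up to order $r$ are bounded. Then, for every finite measure $\mu$ and $1\le q<\infty$, shallow networks are $W^{r,q}(\mu)$-dense among $C^r$ functions of finite $W^{r,q}(\mu)$ norm. This applies to softplus networks through the activation $\eta(s+1)-\eta(s)$.

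### 2.4 Initial Velocity and Entropy Production

Here and in Sections 3 and 4 we fix $\alpha>0$ and assume:

**(A)** The density $p$ is smooth and positive on $\mathbb R^m$, and $p^\alpha$, $p^\alpha|\nabla\log p|^2$ and $\nabla^2(p^\alpha)$ are integrable.

A *base* for layer $\ell$ is a stack of depth $\ell-1$ with $k_j\circ h_j=\mathrm{Id}$ for all $j$, whose activation is smooth with bounded derivatives of every positive order. Its layers are thus optimal at zero noise. The base is *normalized* if $\|k_1\circ\cdots\circ k_{\ell-1}\|\le1$.

The feature map $Z=Z_{\ell-1}$ of a base has an affine left inverse, so $|Z(x)-Z(y)|\ge c|x-y|$ for some $c>0$. Put

$$
g:=(\nabla Z)^\top\nabla Z,\qquad D:=g^{-1}.
$$

These matrices and their derivatives are bounded. For a normalized base, $D\preceq I$.

Place a Bayes-optimal DAE with noise variance $t$ on the base. By (2), the decoded map is $F^t=P[Z,t]\mathrm{Id}$.

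Let $H_\alpha[p]=(1-\int p^\alpha)/(\alpha-1)$, with $H_1$ the Shannon entropy. The first variation of $H_\alpha$ along $\partial_tp=-\nabla\cdot(pv)$ is the *entropy production*

$$
\mathcal E_\alpha(v):=-\int v\cdot\nabla(p^\alpha)\,dx .
$$

**Lemma 2.1.** *For every $x$, $F^t(x)=x+tv(x)+o(t)$, where*

$$
v=v[g]:=D\nabla\log p+\tfrac12\operatorname{div}D-\tfrac14D\nabla\log\det g=\frac{\operatorname{div}(wD)}{2w},\qquad w:=p^2\sqrt{\det D}. \tag{4}
$$

*If $H_\alpha[p]$ is finite and all derivatives of $\log p$ of positive order are bounded, then also*

$$
H_\alpha[F^t_\sharp p]=H_\alpha[p]+t\,\mathcal E_\alpha(v)+O(t^2).
$$

See Appendix A for the proof. Since $|v|\le C(1+|\nabla\log p|)$, the production is finite under (A).

For the first layer, $g=I$. The velocity is then the score, and $\mathcal E_\alpha=-\alpha\int p^\alpha|\nabla\log p|^2<0$. Sonoda and Murata [2016, Sections 2.3 and 3] assign the score to the upper layers as well. Formula (4) shows that this does not hold for general Bayes-optimal layers, although every encoder in a base is injective.

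## 3 Second Layer Decreases Entropy under a Sharp Convexity Condition

Define the matrix field

$$
M_\alpha:=\nabla^2\log p+\left(\alpha-\tfrac43\right)\nabla\log p\,(\nabla\log p)^\top .
$$

**Theorem 3.1.** *Assume (A). Let $\ell=2$, or let $m=1$ and $\ell\ge2$. For every base for layer $\ell$,*

$$
v=D\nabla\log\frac{p}{(\det g)^{3/4}},\qquad \mathcal E_\alpha(v)=\frac{3\alpha}4\int p^\alpha\operatorname{tr}(DM_\alpha)\,dx. \tag{5}
$$

*(i) If $M_\alpha\preceq0$ everywhere, then $\mathcal E_\alpha(v)<0$ for every base.*

*(ii) Otherwise, $\mathcal E_\alpha(v)>0$ for some normalized softplus base.*

**Proof.** If $\ell=2$, then $g=\sum_j\eta'(a_j\cdot x-b_j)^2a_ja_j^\top$. This is the Hessian of a sum of convex ridge functions, so $\partial_kg_{ij}$ is symmetric in all three indices. The same symmetry is trivial when $m=1$. Summing over repeated indices,

$$
(\operatorname{div}D)_l=-D_{ki}(\partial_kg_{ij})D_{jl}=-D_{ki}(\partial_jg_{ik})D_{jl}=-(D\nabla\log\det g)_l .
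$$

Substitution in (4) gives the first formula. It also gives $v=D\nabla\log p+\frac34\operatorname{div}D$, which is linear in $D$.

We may integrate by parts, because $D$ and $\nabla D$ are bounded and $\nabla(p^\alpha)\in W^{1,1}$. Thus

$$
\mathcal E_\alpha(v)=\int\operatorname{tr}\Big(D\big[\tfrac34\nabla^2(p^\alpha)-\alpha p^\alpha\nabla\log p\,(\nabla\log p)^\top\big]\Big)dx .
$$

The bracket equals $\frac{3\alpha}4p^\alpha M_\alpha$, which proves (5).

Put $s=\alpha-\frac43$. Then

$$
\nabla^2(p^s/s)=p^sM_\alpha, \tag{6}
$$

where $p^s/s$ means $\log p$ if $s=0$. This function cannot be affine for a positive probability density on $\mathbb R^m$. Hence $M_\alpha\not\equiv0$, and (i) follows from $D\succ0$.

For (ii), silent units concentrate $D$ near a point and a direction in which $M_\alpha$ is positive. See Appendix B. ∎

By (6), the condition for Shannon entropy is that **$p^{-1/3}$ be convex**. For $\alpha=4/3$ it is exactly log-concavity. For $\alpha>4/3$ it never holds.

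For example, the Student density with $\nu$ degrees of freedom has $p^{-1/3}\propto(1+|x|^2/\nu)^{(\nu+m)/6}$. This is convex exactly when $\nu+m\ge3$. Both parts of Lemma 2.1 apply to these densities. Consequently, for Cauchy data on the line, a suitable encoder makes the optimal second layer raise the Shannon entropy for all small $t>0$. For Cauchy data in the plane, no base does so.

A density with two strict local maxima always violates the Shannon condition.

## 4 Third Layer Approximates Every Velocity Field

By (5), the production of the second layer is bounded over normalized bases. With one more hidden layer, both this bound and the gradient form of the velocity are lost.

**Theorem 4.1.** *Assume (A), and let $\ell\ge3$.*

*(i) Let $V$ be a smooth vector field, $Q$ a compact cube, $r\ge0$ an integer and $\varepsilon>0$. Some softplus base for layer $\ell$ satisfies $\|v-V\|_{C^r(Q)}<\varepsilon$.*

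*(ii) If $m\ge2$, then $\mathcal E_\alpha(v)$ is unbounded above and below over normalized softplus bases for layer $\ell$.*

See Appendix C for the proof. The third layer is necessary in (i).

**Proposition 4.2.** *If $m\ge2$, then statement (i) is false for $\ell=2$, even with $r=0$ and arbitrary bases.*

**Proof.** Let

$$
T=\Big\{x:\Big(\sqrt{x_1^2+x_2^2}-2\Big)^2+x_3^2+\dots+x_m^2\le1\Big\}.
$$

Near $T$, let $V$ be the rotation field $(-x_2,x_1,0,\dots,0)$ minus the gradient of the function defining $T$. Extend $V$ smoothly to $\mathbb R^m$. It has no zero in $T$ and points strictly inward on $\partial T$. Every field sufficiently close to $V$ on $T$ shares these properties.

Suppose that such a field has the form $v=D\nabla f$, as in (5). Let $x$ maximize $f$ on $T$. Then $x+sv(x)\in T$ for small $s>0$, while $\nabla f\cdot v=v^\top gv>0$ at $x$. This is a contradiction. ∎

## 5 Comparison of Depths at Fixed Noise

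We now fix arbitrary noise variances $t_1,t_2,\ldots>0$ and replace (A) by:

**(B)** The density $p$ is supported on a compact convex set $\Omega$ with nonempty interior, and is continuous and positive on $\Omega$.

Let $\Phi=P_1\mathrm{Id}$ be the optimal first DAE, and put $C=\operatorname{conv}\Phi(\Omega)$. This compact set has nonempty interior, because $t_1\nabla\Phi$ is a positive definite covariance matrix. In an $\varepsilon$-optimal stack, $F_\ell(\Omega)$ lies within $\ell\varepsilon$ of $C$.

### 5.1 Three and Four Layers Suffice

**Theorem 5.1.** *Assume (B), and let $\varepsilon>0$. Each of the following is achieved by an $\varepsilon$-optimal softplus stack in which every decoder has norm at most one.*

*(i) Given $L\ge3$ and measurable maps $G_3,\dots,G_L:\Omega\to C$,*

$$
\|F_\ell-G_\ell\|_{L^2(p)}<\varepsilon\qquad(3\le\ell\le L).
$$

*(ii) Given a continuous map $G:\Omega\to C$, we have $\|F_4-G\|_\infty<\varepsilon$.*

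Every probability measure on $C$ is a pushforward of $p$. Hence, from the third layer on, the decoded distributions can follow any finite sequence of such measures, up to a small Wasserstein error. In particular, no nonconstant weakly continuous functional of these measures is monotone along all stacks in the limit $\varepsilon\to0$.

The proof uses two lemmas, proved in Appendix D. The first steers the operator (1) with extra features. The second supplies those features through silent units.

**Lemma 5.2.** *Let $Z$, $f$ and $G$ be continuous on $\Omega$, and let $t>0$. Let $Y=\{y_0,\dots,y_n\}\subset\Omega$ satisfy*

$$
\operatorname{dist}(G(x),\operatorname{conv}f(Y))<\delta\quad(x\in\Omega),\qquad |G(y)-f(y_0)|<\delta\quad(y\in Y).
$$

*Then some continuous $u$, with values in a Euclidean space, satisfies $\|P[(Z,u),t]f-G\|_\infty<\delta$.*

**Lemma 5.3.** *Consider an $\varepsilon$-optimal softplus stack of depth $\ell\ge2$ with decoder norms at most one. Let $u$ be continuous on $\Omega$, and let $\delta>0$. There is such a stack of depth $\ell+1$, with the same $F_1,\dots,F_\ell$, for which*

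$$
\|F_{\ell+1}-P[(Z_\ell,u),t_{\ell+1}]F_\ell\|_\infty<\delta .
$$

*Here $Z_\ell$ refers to the original stack. If $u=0$, the statement also holds for $\ell=0,1$.*

**Proof of Theorem 5.1.** Fix a small $\delta>0$. Take a nearly optimal first layer from Lemma 5.3, and append the silent blocks $B_1(\Lambda x_i)$, $i\le m$. By (3), the kernel of $P_2$ lies between $ce^{-\Lambda^2|x-y|^2/t_2}$ and $e^{-\Lambda^2|x-y|^2/2t_2}$, with $c>0$ independent of $\Lambda$.

By (B), the denominator in (1) is at least $c'\Lambda^{-m}$ for $\Lambda\ge1$. Hence $P_2F_1\to F_1$ uniformly as $\Lambda\to\infty$. Adding a second layer, we can arrange $\|F_2-\Phi\|_\infty<\delta$.

Call $f$ *$d$-full* if every point of $C$ is at distance less than $d$ from $\operatorname{conv}f(\Omega)$. Thus $F_2$ is $\delta$-full.

Suppose that $\ell\ge3$ and that $F_{\ell-1}$ is $d$-full. By compactness, $\Omega$ can be replaced in this property by a finite set $Y=\{y_0,\dots,y_n\}$. Choose a continuous map $\tilde G$ into $\operatorname{conv}(C\cup\{F_{\ell-1}(y_0)\})$ such that:

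- $\|\tilde G-G_\ell\|_{L^2(p)}<d$;
- $\tilde G=F_{\ell-1}(y_0)$ on $Y$;
- on a finite set $Y'$ disjoint from $Y$, the values of $\tilde G$ form a $d$-net of $C$.

This is possible because continuous $C$-valued maps are $L^2$-dense among measurable ones. Their values at finitely many points can then be changed by convex interpolation in small neighborhoods.

Lemmas 5.2 and 5.3 give a new layer with $\|F_\ell-\tilde G\|_\infty<d$. Then $F_\ell$ is $2d$-full and lies within $2d$ of $G_\ell$ in $L^2(p)$. Induction, with $2^L\delta<\varepsilon$, proves (i).

For (ii), carry out the step $\ell=3$ with any $G_3$. Choose $Y'$ inside a ball on which $G$ oscillates by less than $\delta$, and include in it a point $y_0'$ with $\tilde G(y_0')=G(y_0')$. Then $F_3$, $G$ and $Y'$ satisfy the hypotheses of Lemma 5.2, with tolerance $2\delta$ and distinguished point $y_0'$. A fourth layer gives $\|F_4-G\|_\infty<2\delta$. ∎

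### 5.2 Fewer Layers Do Not Suffice

**Theorem 5.4.** *Assume (B). There are a continuous map $G:\Omega\to C$ and $\varepsilon_0>0$, depending only on $p$ and $t_1$, with the following property. Every $\varepsilon_0$-optimal stack with a continuous nondecreasing activation satisfies*

$$
\|F_\ell-G\|_{L^2(p)}\ge\varepsilon_0\quad(\ell=1,2),\qquad \|F_3-G\|_\infty\ge\varepsilon_0 .
$$

*Widths and decoder norms are unrestricted.*

**Proof.** Choose an affine function $A$ such that $\phi=A\circ\Phi$ has range $[-1,1]$ on $\Omega$. The sets $S_\pm=\{\pm\phi\ge\frac12\}$ are compact, disjoint and of positive measure. Choose a continuous $G:\Omega\to C$ with $A\circ G=\mp1$ on $S_\pm$.

Fix $s\in(0,1)$ such that $|\phi(x)-\phi(y)|\le\frac14$ whenever $|x-y|\le s\operatorname{diam}\Omega$. Every unit of $h_1$ is monotone along lines, so the kernel of $P_2$ satisfies $K(x,x+s(y-x))\ge K(x,y)$. A change of variables gives

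$$
P_2\mathbf 1_{x+s(\Omega-x)}(x)\ge s^m\frac{\min_\Omega p}{\max_\Omega p}=:4\gamma .
$$

Therefore $f:=P_2\phi$ satisfies

$$
|f|\le1,\qquad f\le1-\gamma\ \text{ off }S_+,\qquad f\ge-1+\gamma\ \text{ off }S_-. \tag{7}
$$

In an $\varepsilon$-optimal stack, $|A\circ F_1-\phi|\le\|A\|\varepsilon$ and $|A\circ F_2-f|\le2\|A\|\varepsilon$. On $S_-$, both $F_1$ and $F_2$ are thus at distance at least $\gamma/\|A\|-2\varepsilon$ from $G$. This proves the $L^2$ bounds for small $\varepsilon_0$.

Now suppose that $\|F_3-G\|_\infty<\varepsilon$, where $16\|A\|\varepsilon\le\gamma$. Since $|A\circ F_3-P_3f|\le3\|A\|\varepsilon$, we have $|P_3f-A\circ G|\le\gamma/4$. By (7),

$$
P_3\mathbf 1_{S_+}\ge\tfrac34\ \text{ on }S_-,\qquad P_3\mathbf 1_{S_-}\ge\tfrac34\ \text{ on }S_+ .
$$

For $\chi=\mathbf 1_{S_+}-\mathbf 1_{S_-}$, it follows that $\chi P_3\chi\le-\frac12$ on $S_+\cup S_-$. Multiply by $p$ and by the denominator in (1), and integrate. With $K$ now the kernel of $P_3$, we get

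$$
\iint K(x,y)\chi(x)\chi(y)p(x)p(y)\,dx\,dy<0 .
$$

This is impossible, because a Gaussian kernel of any feature map is positive semidefinite. ∎

## 6 Discussions

We examined which properties of a decoded stack follow from layerwise optimality. To first order in the noise, the second layer retains a gradient structure, because one hidden layer induces a Hessian metric. It retains the Shannon entropy law exactly when $p^{-1/3}$ is convex (Theorem 3.1). In dimension at least two, both are lost at the third layer (Theorem 4.1). At fixed noise, the convex hull is the only constraint left at depth three or four, depending on the norm (Theorems 5.1 and 5.4).

An explanation of what deep stacks learn must therefore use more than their losses. Candidates include weight tying, regularization, limited width and the training algorithm. Our examples are designed encoders with untied weights and no width bound, and we do not claim that gradient descent finds them. We also leave open whether the second-layer entropy law has a counterpart at finite noise.

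## A Proof of Lemma 2.1

Put $s=\sqrt t$ and substitute $y=x+su$ in (1). Then $F^t(x)=x+sR(x,s)$, where $R$ is the mean of $u$ under the weight $e^{-E}p(x+su)/p(x)$ and

$$
E=\frac{|Z(x+su)-Z(x)|^2}{2s^2}=\frac12\Big|\int_0^1\nabla Z(x+\theta su)\,u\,d\theta\Big|^2 .
$$

We have $c|u|^2\le E\le C|u|^2$. The region $|y-x|>1$ therefore contributes an exponentially small amount. On its complement, Taylor expansion gives the weight

$$
e^{-u^\top gu/2}\Big(1+s\,u\cdot\nabla\log p-\frac s4\,\partial_kg_{ij}\,u_iu_ju_k\Big),
$$

with an error of order $s^2$ times a Gaussian in $u$. The Gaussian fourth-moment formula gives

$$
v_l=(D\nabla\log p)_l-\tfrac14\,\partial_kg_{ij}\,(D_{ij}D_{kl}+D_{ik}D_{jl}+D_{il}D_{jk}).
$$

This is (4), because $D_{ij}\partial_kg_{ij}=\partial_k\log\det g$ and $\partial_kD=-D(\partial_kg)D$.

Suppose now that the derivatives of $\log p$ are bounded. Every derivative of the weight in $(x,s)\in\mathbb R^m\times[-1,1]$ is then bounded by a Gaussian in $u$, and the integral of the weight is bounded below. Hence all derivatives of $R$ are bounded.

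Since $R$ is odd in $s$, we get $F^t=\mathrm{Id}+tv+O(t^2)$ in $C^1(\mathbb R^m)$. For small $t$, this map is a diffeomorphism, and

$$
\int(F^t_\sharp p)^\alpha=\int p^\alpha(\det\nabla F^t)^{1-\alpha}.
$$

For $\alpha=1$, the entropy changes by $\int p\log\det\nabla F^t$. In both cases, the change of $H_\alpha$ is $t\int p^\alpha\,\nabla\cdot v+O(t^2)=t\,\mathcal E_\alpha(v)+O(t^2)$. ∎

## B Proof of Theorem 3.1(ii)

After a translation and a rotation, we may assume that $(M_\alpha)_{11}>0$ on $\{|x|\le r\}$ for some $r>0$.

For $\ell=2$, start with the blocks $B_1(x_1)$ and $B_1(\Lambda x_i)$, $i\ge2$, where $\Lambda\ge1$. They form a normalized base. Its metric $g_0$ is diagonal, with first entry in $[1,2]$ and all other entries at least $\Lambda^2$. For large $\Lambda$,

$$
I_0:=\int_{|x|<r}p^\alpha\operatorname{tr}(g_0^{-1}M_\alpha)>0 .
$$

For $m=1$ and $\ell>2$, build the base by applying $B_1$ to every coordinate at every layer. Then $I_0>0$ automatically.

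Let $\|\cdot\|_*$ denote the trace norm. Choose $r'>r$ with $\int_{r\le|x|\le r'}p^\alpha\|M_\alpha\|_*<I_0/2$.

There is a finite set $\Theta$ of unit vectors such that $\{\theta\in\Theta:\theta\cdot x>r\}$ spans $\mathbb R^m$ whenever $|x|\ge r'$. Indeed, finitely many vectors suffice on the sphere $|x|=r'$ by compactness, and the property persists along outward rays.

Append the silent units $\eta(\lambda(\theta\cdot x-r))$, $\theta\in\Theta$, to the last encoder of the base. This is allowed because $x$ is an affine function of that encoder's input. The metric becomes

$$
g_\lambda=g_0+\lambda^2\sum_{\theta\in\Theta}\eta'(\lambda(\theta\cdot x-r))^2\,\theta\theta^\top\succeq I .
$$

Let $\lambda\to\infty$. For $|x|<r$ we have $g_\lambda\to g_0$, since $\eta'(s)\le e^s$. For $|x|\ge r'$ we have $g_\lambda^{-1}\to0$, by the choice of $\Theta$. Dominated convergence on these two regions gives

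$$
\liminf_{\lambda\to\infty}\int p^\alpha\operatorname{tr}(g_\lambda^{-1}M_\alpha)\ge I_0/2>0 .
$$

Now apply (5). ∎

## C Proof of Theorem 4.1

### C.1 Realizing a Metric

**Lemma C.1.** *Let $u:\mathbb R^m\to\mathbb R^n$ be smooth and bounded, with bounded derivatives. Let $c>0$ and $g=c^2I+(\nabla u)^\top\nabla u$. For any $r$ and $\ell\ge3$, there are softplus bases for layer $\ell$ whose velocities tend to $v[g]$ locally in $C^r$ and whose productions tend to $\mathcal E_\alpha(v[g])$. They are normalized if $c=1$.*

**Proof.** The measure $d\mu=p^\alpha(1+|\nabla\log p|)^2dx$ is finite. Approximate $u$ by shallow softplus networks in $W^{R,2}(\mu)$, with $R>r+2+m/2$. By Sobolev embedding, the networks converge locally in $C^{r+2}$. The velocities (4) therefore converge locally in $C^r$.

For every metric of the stated form,

$$
|v\cdot\nabla(p^\alpha)|\,dx\le C_c\,(1+|\nabla u||\nabla^2u|)\,d\mu .
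$$

Along the approximation, the factors $|\nabla u||\nabla^2u|$ converge in $L^1(\mu)$. By generalized dominated convergence, the productions converge too. It thus suffices to treat the case where $u$ is a shallow softplus network.

Take any softplus base of depth $\ell-2$ whose first encoder contains the units of $u$ as silent units. Both $x$ and $u(x)$ are affine functions of $z=Z_{\ell-2}(x)$. The map $\kappa=k_1\circ\cdots\circ k_{\ell-2}$ is onto $\mathbb R^m$, so we can complete it to affine coordinates $(\kappa,\zeta)$ on the feature space.

Let the next encoder consist of the blocks $B_N(c\kappa_i)$ and $B_N(\zeta_j/N)$, together with the silent blocks $B_N(u_i)$. Its decoder reads $(\kappa,\zeta)$ and returns $z$. The composite decoder has norm $1/c$. The new metric is

$$
g_N=\sum_\varphi\omega\big(\sqrt{2/N}\,\varphi\big)\,\nabla\varphi\,(\nabla\varphi)^\top,
$$

where $\varphi$ ranges over $cx_i$, $u_i$ and $\zeta_j\circ Z_{\ell-2}/N$. We have $g_N\succeq c^2I$, the derivatives $\nabla g_N$ are uniformly bounded, and $g_N\to g$ locally with all derivatives. Formula (4) and dominated convergence finish the proof. ∎

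### C.2 Prescribing the Velocity

Enlarge $Q$ so that it is centered at the origin and parallel to the axes. For $\beta=(\beta_1,\dots,\beta_m)$, put $S_\beta=(p^4\beta_1\cdots\beta_m)^{1/(m+2)}$. Consider the system

$$
\beta_i(x)=1+\tau\int_0^{x_i}(S_\beta V_i)(x_1,\dots,x_{i-1},s,x_{i+1},\dots,x_m)\,ds .
$$

On the ball $\max_i\|\beta_i-1\|_{C^{r+1}(Q)}\le\frac12$, the integral is a bounded Lipschitz map of $\beta$ into $C^{r+1}(Q)$. For small $\tau>0$, the contraction principle gives a solution.

Define $\lambda$ by $\tau=2\lambda^{-2/(m+2)}$, and set

$$
w=\lambda^{m/(m+2)}S_\beta,\qquad D=\frac\lambda w\operatorname{diag}(\beta).
$$

Then $\det D=w^2/p^4$, so $w$ is the weight in (4). Moreover, $\operatorname{div}(wD)_i=\lambda\partial_i\beta_i=2wV_i$. Hence $g=D^{-1}$ satisfies $v[g]=V$ on $Q$.

Replace $g$ by a smooth approximation in $C^{r+1}(Q)$. Choose $c>0$ with $g-c^2I\succ0$ on $Q$, and extend $g-c^2I$ to a smooth periodic metric on $\mathbb R^m$. Every compact smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space [Nash, 1956]. Applied to the torus, this gives a smooth periodic $u$ with $g=c^2I+(\nabla u)^\top\nabla u$ on $Q$. Lemma C.1 proves (i).

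### C.3 Unbounded Entropy Production

For $\varphi\in C_c^\infty(\mathbb R^m)$, take $c=1$ and $u=n^{-1/2}e^{\varphi/2}(\cos nx_2,\sin nx_2)$. The metric is

$$
g_n=I+ne^\varphi e_2e_2^\top+\frac{e^\varphi}{4n}\nabla\varphi\,(\nabla\varphi)^\top .
$$

Let $\Pi=I-e_2e_2^\top$ and $T_n=\Pi+n^{-1/2}e_2e_2^\top$. As $n\to\infty$, we have $T_ng_nT_n\to\Pi+e^\varphi e_2e_2^\top$ in $C^1(\mathbb R^m)$. Hence $g_n^{-1}\to\Pi$ in $C^1$, and $\nabla\log\det g_n\to\nabla\varphi$ uniformly. By (4),

$$
\mathcal E_\alpha(v[g_n])\to-\int\nabla(p^\alpha)\cdot\Pi\nabla\log p+\frac14\int\nabla(p^\alpha)\cdot\Pi\nabla\varphi .
$$

The last integral is linear in $\varphi$. If it vanished for all $\varphi$, then $p^\alpha$ would be harmonic in the variables other than $x_2$. Being positive, it would be constant in those variables, which contradicts integrability. The limit therefore takes every real value as $\varphi$ varies. Lemma C.1 proves (ii). ∎

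## D Proof that Silent Units Steer the Next Layer

### D.1 Proof of Lemma 5.2

Let $K$ be the kernel of $P[Z,t]$. It is continuous and positive.

**Mixing weights.** Put $c_1=\dots=c_n=1$, and define probability vectors

$$
\pi^j_i=\frac{c_iK(y_j,y_i)\,e^{\mathbf 1\{i=j\}}}{n_j},
$$

where $n_j$ normalizes the sum over $i$. For large $c_0$, every $\pi^j$ is concentrated on the index $0$. We can therefore arrange $|\sum_i\pi^j_if(y_i)-G(y_j)|<\delta$ for all $j$.

At every other point $x$, the first hypothesis gives a strictly positive probability vector satisfying the corresponding inequality. Each inequality persists on a neighborhood, which we choose to contain no other point of $Y$. A partition of unity then gives a continuous, strictly positive probability vector $\pi(x)$ with

$$
\pi(y_j)=\pi^j,\qquad\Big\|\sum_i\pi_if(y_i)-G\Big\|_\infty<\delta .
$$

**Features that produce these weights.** Choose a continuous function $b$ with $b(y_j)=\log n_j$, and put

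$$
U_i(x)=\log\frac{\pi_i(x)}{c_iK(x,y_i)}+b(x).
$$

Then $U_i(y_j)=\mathbf 1\{i=j\}$. Consequently,

$$
c_iK(x,y_i)e^{U(x)\cdot U(y_i)}=e^{b(x)}\pi_i(x).
$$

For a nonzero finite positive measure $\nu$ on $\Omega$, let $T_\nu f(x)$ be the average of $f$ under $K(x,y)e^{U(x)\cdot U(y)}\nu(dy)$. We have shown that $\|T_\nu f-G\|_\infty<\delta$ for $\nu=\sum_ic_i\delta_{y_i}$.

The integrands are continuous on the compact set $\Omega\times\Omega$, so weak convergence of $\nu$ implies uniform convergence of $T_\nu f$. The inequality therefore also holds for $\nu=Wp\,dy$, with some positive continuous $W$. Multiplying $W$ by a small constant, we can write $W=e^{-(|U|^2+r^2)/2}$ with $r$ continuous.

**Features that reweight the data.** Let $e(x)$ be the vector of square roots of a finite continuous partition of unity whose supports have diameter at most $\tau$. Then $|e(x)|=1$, and $e(x)\cdot e(y)=0$ whenever $|x-y|>\tau$. Put $u=\sqrt t\,(U,re)$. For $|x-y|>\tau$,

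$$
e^{-|u(x)-u(y)|^2/2t}=W(x)\,e^{U(x)\cdot U(y)}\,W(y).
$$

Both sides are at most one everywhere, and the right side has a positive lower bound independent of $\tau$. The exceptional set of $y$ has mass $O(\tau^m)$, uniformly in $x$. Hence $P[(Z,u),t]f\to T_\nu f$ uniformly as $\tau\to0$. ∎

### D.2 Proof of Lemma 5.3

**Inserting the feature.** The operator (1) depends continuously on the squared feature distances, in the uniform norm. We may therefore assume that $u$ is a polynomial. Its components are then linear combinations of finitely many powers $(\theta\cdot x)^d$.

Since $\eta$ is analytic and not a polynomial, some $b$ satisfies $\eta^{(d)}(b)\ne0$ for all the degrees involved. Uniformly on $\Omega$,

$$
(\theta\cdot x)^d=\lim_{s\to0}\frac1{s^d\eta^{(d)}(b)}\sum_{i=0}^d(-1)^{d-i}\binom di\eta(b+is\,\theta\cdot x).
$$

Append these units silently to the first encoder. Their number is fixed, each oscillates by $O(s)$ on $\Omega$, and a linear function $u^s$ of them tends uniformly to $u$.

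Append the silent pairs $\eta(\pm su^s_i)$ to layers $2,\dots,\ell-1$. They also oscillate by $O(s)$, and they keep $u^s$ linearly readable. Append the silent blocks $B_N(u^s_i)$ to layer $\ell$. As $s\to0$ and $N\to\infty$, the squared feature distances at depth $\ell$ tend uniformly to those of $(Z_\ell,u)$.

The old units ignore all new inputs. For each new coordinate of its target, a decoder outputs a constant, namely the value of that coordinate at a fixed point of $\Omega$. The decoded maps and the decoder norms are unchanged.

**Preserving optimality.** For $2\le j\le\ell$, layer $j$ now faces a feature $(Z_{j-1},\zeta)$, where $\zeta$ is within $O(s)$ of a constant. Thus $P_jF_{j-1}$ changes by $o(1)$, and the risk of the layer rises by $O(s^2)$.

The Bayes risk falls by at most $O(s)$. To see this, count only the error in estimating $Z_{j-1}(X)$. Estimates may be restricted to $\operatorname{conv}Z_{j-1}(\Omega)$, so this loss is bounded. Replacing $\zeta$ by a constant changes the joint law of $X$ and the noisy feature by $O(s)$ in total variation, and restores the old estimation problem. The stack therefore remains $\varepsilon$-optimal for small $s$.

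**Adding a layer.** This step applies at every depth $\ell\ge0$. The posterior mean for the current feature is smooth and bounded. Its gradient is bounded too, being a covariance of bounded variables divided by $t_{\ell+1}$. The law $\mu$ of the noisy feature has a positive continuous density.

Approximate the posterior mean by softplus networks in $W^{1,q}(\mu)$, with $q\ge2$ larger than the feature dimension. The excess risk is the squared $L^2(\mu)$ error, so it tends to zero. By Morrey's inequality, the error also tends to zero uniformly on the compact set of clean features. The lower decoders do not enlarge this error.

Finally, replace each new unit by $n$ copies and divide its outgoing weights by $n$. The function is unchanged, and the decoder norm is divided by $\sqrt n$. For large $n$ it is at most one. ∎
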